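# Variational Q-Exponential PDE Solvers Contract at the Optimal Rate at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Lan proposed a Bayesian solver for partial differential equations (PDEs) based on the $q$-exponential process (Q-EP). Their contraction theorem treats the exact posterior for $q\in[1,2]$, and its rate is always slower than $n^{-1/2}$ in the number $n$ of collocation points. We show that for every $q\in(0,2)$ the $q$-exponential likelihood adapts to the unknown noise level $\sigma$, including $\sigma=0$. The usual rate equation $\varphi(\varepsilon)\le n\varepsilon^2$ is replaced by $\varphi(\varepsilon)\lesssim n(1\wedge\varepsilon^2/\sigma^2)$, for both the exact and the variational posterior. For stable nonlinear equations of order $k$, a single solver contracts in $H^k$ at the rate
$$n^{-s^\dagger/d+(1/q^\dagger-1/2)_+}+(\sigma^2/n)^{s^\dagger/(2s^\dagger+d)}$$
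over a range of Besov classes, without knowing $\sigma$, $s^\dagger$ or $q^\dagger$. This rate is minimax at each noise level. We also prove that with $q=2$ and a fixed nugget, no prior attains it on exact data.

**Keywords:** Probabilistic PDE Solvers, Posterior Contraction, Optimal Recovery, Noise Adaptation, Variational Inference

## 1 Introduction

A probabilistic PDE solver puts a prior on the solution and updates it by comparing the two sides of the equation at finitely many points. Gaussian processes (GPs) are the usual choice [7]. Yu and Lan [18] use the Q-EP of [14], together with a $q$-exponential likelihood. For $q\in[1,2]$ and a truth of Besov regularity $(s^\dagger,q^\dagger)$ with $q\le q^\dagger$, their main result (Theorems 4.1 and 4.2 there) gives at best the rate
$$n^{-\frac{s^\dagger-s'}{2(s^\dagger-s')+d}},\qquad s'=\frac dq-\frac d2. \tag{1}$$
The case $q<1$ is left open, and the variational posterior is not analysed.

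The rate (1) is of the kind found in regression with noise of constant size. The right-hand side of a PDE, however, is often known exactly or to high accuracy. A good solver should then converge much faster, and it should remain reliable when the data are noisy.

In this paper we prove that the Q-EP solver has both properties. The reason is the factor $r^{(q/2-1)n/2}$ in the $q$-exponential density, which is absent when $q=2$. It makes the likelihood respond to relative changes of the residual, however small the residual is. Once the residual reaches the noise level, the likelihood acts as a tempered Gaussian likelihood with the correct variance.

**Connection to the literature.** Contraction for $p$-exponential series priors was developed in [2], with learned scales in [3]. Agapiou, Castillo and Egels [1] treat all $p>0$ for tempered posteriors in white noise. At a constant noise level and for Sobolev truths, the exponent in our Theorem 4.2(i) agrees with theirs.

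For PDE solvers, Zhao and Lu [20] study neural network priors. The closest result is that of Gaudlitz and Wang [10]. They obtain the $H^k$ rate $n^{-s^\dagger/(2s^\dagger+d)}\log n$ for Sobolev truths, with random design, a fixed noise level, and a Gaussian prior whose truncation depends on $s^\dagger$. Error bounds with exact data are known for the GP point estimate [5]. In regression, Jeong [12] allows an unknown vanishing variance, but requires the noise level to dominate the contraction rate.

The regression minimax rate at every noise level is due to DeVore et al. [9], whose estimator uses $\sigma$. A non-Bayesian noise-adaptive estimator is studied in [15]. Removing the noise scale through a concave function of the residual sum of squares is familiar from the square-root lasso [6]. Our proofs also use ideas from the analysis of tempered and variational posteriors [19, 4], square-root summability of prior masses [17], and norming sets [13].

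To our knowledge, no Bayesian PDE solver was previously shown to be optimal across all noise levels. Our contributions are:

1. A noise-adaptive rate equation for the $q$-exponential likelihood, valid for arbitrary priors and nonlinear operators.
2. Rates for all $q\in(0,2)$ that improve on [18], cover the variational posterior, and allow polynomial nonlinearities.
3. Minimax contraction of the solution itself, without logarithmic factors, and a proved separation between $q<2$ and $q=2$.

Section 2 defines the priors and Section 3 the solver. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the appendices and use no theorem of [18].

## 2 Bayesian Modeling with Q-EP Series Priors

### 2.1 Q-Exponential Distributions

Unless stated otherwise, $q\in(0,2)$. Put $\kappa=1-q/2>0$.

**Definition 1** ([14]). The law $\text{q-ED}_m(\mu,\mathbf C)$ on $\mathbb R^m$ has density
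$$\tfrac q2(2\pi)^{-m/2}|\mathbf C|^{-1/2}\,r^{-\kappa m/2}\exp(-r^{q/2}/2),\qquad r=(z-\mu)^\top\mathbf C^{-1}(z-\mu).$$

In polar coordinates, a $\text{q-ED}_m(0,I)$ vector is $(\chi_m^2)^{1/q}\omega$, where $\omega$ is independent and uniform on the unit sphere. We write $\zeta$ for a $\text{q-ED}_1(0,1)$ variable. It satisfies $\mathbb P(|\zeta|\ge t)\le e^{-t^q/2}$.

### 2.2 Modeling Functions and Their Derivatives

Let $\Omega=(0,1)^d$, let $\tilde u=(\partial^\alpha u)_{|\alpha|\le k}\in\mathbb R^D$, and put $N_j=2^{jd}$.

**Assumption 1.** The functions $\psi_{j\ell}\in C^{k+1}(\bar\Omega)$, with $j\ge0$, $\ell\in I_j$ and $|I_j|\asymp N_j$, satisfy the following.

- (i) Each support is covered by boundedly many balls of radius $2^{-j}$, and each such ball meets boundedly many supports of level $j$.
- (ii) $|\tilde\psi_{j\ell}|\lesssim N_j^{1/2}$ and $|\nabla\tilde\psi_{j\ell}|\lesssim2^jN_j^{1/2}$.
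- (iii) $\|\sum v_{j\ell}\psi_{j\ell}\|_{H^k}^2\asymp\sum v_{j\ell}^2$.

Sufficiently smooth periodic or boundary-adapted wavelets, normalised in $H^k$, have these properties [8].

As in Section 4 of [18], smoothness indices refer to $\tilde u$. Let $q^\dagger\in(0,\infty]$ and $s^\dagger>d/q^\dagger$, and let the prior smoothness be $s>d/q$. We abbreviate
$$a=\frac sd-\frac1q,\qquad p=q^\dagger,\qquad b=\frac{s^\dagger}d,\qquad b'=b-\Big(\frac1p-\frac12\Big)_+.$$
The true solution $u^\dagger$ belongs to the Besov ball
$$\mathfrak B=\Big\{\sum u_{j\ell}\psi_{j\ell}:\ \big\|(N_j^{b+1/2-1/p}u_{j\ell})_{j,\ell}\big\|_{\ell^p}\le R\Big\}.$$
Level $j$ contributes $O(N_j^{1/p-b})$ to $\|\tilde u^\dagger\|_\infty$, so pointwise evaluation is well defined.

Let $\Pi_\tau$ be the law of the Q-EP series
$$u=\sum_{j\le J}\sum_{\ell\in I_j}\gamma_j\zeta_{j\ell}\psi_{j\ell},\qquad\gamma_j=\tau N_j^{-a-1/2}, \tag{2}$$
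where the $\zeta_{j\ell}$ are independent copies of $\zeta$. Since $a>0$, the series converges in $C^k$ almost surely when $J=\infty$. We consider two priors:

- **Fixed amplitude:** $\Pi=\Pi_1$, which has the coefficient decay analysed in [18].
- **Learned amplitude:** $\Pi=\frac13\sum_{i\in\mathbb Z}2^{-|i|}\Pi_{2^i}$.

## 3 Solving PDEs with Q-EP

### 3.1 Bayesian Solver

Write the equation and its boundary condition jointly as $\mathcal P(u)(x)=P(x,\tilde u(x))$ for $x\in\bar\Omega$. Let $X=(x_1,\dots,x_n)$ be the collocation points, some of which may lie on $\partial\Omega$.

**Assumption 2.**

- (i) $\bar\Omega$ is partitioned into cubes of side $h\asymp n^{-1/d}$, each containing boundedly many collocation points.
- (ii) For some $\Lambda,\nu\ge0$ and all $x,z,z'$, we have $|P(x,z)-P(x,z')|\le\Lambda(1+|z|+|z'|)^\nu|z-z'|$.

The bounded-gradient assumption of [18] is the case $\nu=0$. Fix $\chi\in(0,1]$ and let $J_n$ be the largest $j$ with $2^jh\le\chi$, so that $N_{J_n}\asymp n$. In (2) we allow $J=J_n$ or $J=\infty$.

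The data are $y=\mathcal P(u^\dagger)(X)+\xi$. With $\|v\|_n^2=n^{-1}\sum_i|v_i|^2$, define
$$\rho(u)=\|y-\mathcal P(u)(X)\|_n,\qquad d_n(u,u')=\|\mathcal P(u)(X)-\mathcal P(u')(X)\|_n.$$
The distance $d_n$ is the usual fixed-design counterpart of the Hellinger distance used in [18].

We model the residual vector by $\text{q-ED}_n(0,\delta I)$, with nugget $\delta>0$. Yu and Lan add a covariance term obtained by linearising $P$. We keep $P$ nonlinear and omit that term. Up to a constant, the negative log-likelihood is $\Psi(\rho(u))$, where
$$\Psi(t)=n\Big[\kappa\log t+\tfrac12(t/\bar\sigma)^q\Big],\qquad\bar\sigma=\delta^{1/2}n^{1/q-1/2}. \tag{3}$$
The posterior is $\Pi(du\mid y)=Z^{-1}e^{-\Psi(\rho(u))}\Pi(du)$.

We study two kinds of noise.

- **(N1) Unknown level.** The law of $\xi$ is rotation invariant and $\|\xi\|_n\le\sigma\le\theta\bar\sigma$ almost surely, for a fixed $\theta\in(0,1)$.
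- **(N2) Well-specified noise.** $\xi\sim\text{q-ED}_n(0,\delta I)$. In this case we put $\sigma=\bar\sigma$.

Both $\sigma$ and $\delta$ may depend on $n$. For a fixed nugget, $\bar\sigma\to\infty$, so (N1) covers exact data and every bounded noise level. Gaussian noise $\mathcal N(0,\sigma_0^2I)$ is covered with $\sigma=2\sigma_0$, by conditioning on an event of probability at least $1-e^{-n/2}$.

For large $n$, Appendix B shows that $Z<\infty$ almost surely on $\{\xi\ne0\}$. If $\xi=0$ and $Z=\infty$, we replace $\Psi(t)$ by $\Psi(t\vee\eta)$. A bound at radius $\varepsilon$ then holds for every $\eta\in(0,\varepsilon]$, so $\eta=e^{-n}$ serves for all our rates.

### 3.2 Variational Inference

The function $t\mapsto\Psi(\sqrt t)$ is concave. The Jensen step used in [18] therefore gives the evidence lower bound $-F(Q)$, where
$$F(Q)=\Psi\big((\mathbb E_Q\rho^2)^{1/2}\big)+\mathrm{KL}(Q\|\Pi)\ \ge\ \mathbb E_Q\Psi(\rho)+\mathrm{KL}(Q\|\Pi). \tag{4}$$
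A variational posterior over a family $\mathcal Q$ is any measurable choice of $\hat Q\in\mathcal Q$ with $F(\hat Q)\le\inf_{\mathcal Q}F+1$.

For the priors of Section 2 we use the following sparse family. Choose an amplitude $\tau$ allowed by the prior and a set $S$ of indices with $j\le J_n$. The coefficients in $S$ are the inducing variables. They follow a $\text{q-ED}_{|S|}$ law with free mean and free diagonal matrix. The other coefficients are independent of them and keep their law under $\Pi_\tau$.

## 4 Convergence Theorems

We use the variational form of the concentration function:
$$\varphi_{u^\dagger}(\varepsilon)=\inf\{\mathrm{KL}(Q\|\Pi):\ Q\in\mathcal Q,\ \mathbb E_Qd_n^2(u,u^\dagger)\le\varepsilon^2\}.$$
If $\mathcal Q$ contains all probability measures, then $\varphi_{u^\dagger}(\varepsilon)\le-\log\Pi(d_n(u,u^\dagger)\le\varepsilon)$.

**Theorem 4.1 (Noise-Adaptive Contraction).** *Fix $q\in(0,2)$, $\theta\in(0,1)$ and $A\ge1$. Take any prior, variational family, collocation points and measurable operator $\mathcal P$. Suppose that $\varepsilon>0$ satisfies*
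$$\varphi_{u^\dagger}(\varepsilon)\le AL,\qquad L:=n\Big(1\wedge\frac{\varepsilon^2}{\sigma^2}\Big)\ge1, \tag{5}$$
*where $L=n$ if $\sigma=0$. Assume one of the following.*

- *(a) The noise satisfies (N1).*
- *(b) The noise satisfies (N2), $\varepsilon\le\bar\sigma$, and $\Pi$ is carried by countably many disjoint sets $B_i$ of $d_n$-diameter at most $\varepsilon$ with $\sum_i\Pi(B_i)^{1/2}\le e^{AL}$.*

*Then, for $n\ge n_0$,*
$$\mathbb E\,\Pi\big(d_n(u,u^\dagger)\ge C\varepsilon\mid y\big)\le Ce^{-cL},\qquad\mathbb E\,\mathbb E_{\hat Q}\log\Big(1+\frac{d_n^2(u,u^\dagger)}{\varepsilon^2}\Big)\le C. \tag{6}$$
*The constants $c,C,n_0$ depend only on $q,\theta,A$.*

*Proof.* See Appendix B. □

From now on $n\to\infty$ and $\sigma^2/n\to0$. We say that the solver *contracts at rate $\varepsilon_n$* in a distance $\mathsf d$ if, uniformly over $u^\dagger\in\mathfrak B$,
$$\mathbb E\,\Pi(\mathsf d(u,u^\dagger)\ge C\varepsilon_n\mid y)\to0,\qquad\mathbb E\,\hat Q(\mathsf d(u,u^\dagger)\ge K_n\varepsilon_n)\to0$$
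for some constant $C$ and every $K_n\to\infty$. Define
$$\varepsilon_n(\lambda)=n^{-(\lambda\wedge b')}+(\sigma^2/n)^{\lambda/(2\lambda+1)}.$$

**Theorem 4.2 (Contraction Rates).** *Let Assumptions 1 and 2 and (N1) hold, and let $J\in\{J_n,\infty\}$.*

*(i) With fixed amplitude, the solver contracts in $d_n$ at rate $\varepsilon_n(\lambda)$, where*
$$\lambda=\min\Big\{a,\ \frac b{(1+q(a-b))_+},\ \frac{b'}{q(a+\frac12-b')_+}\Big\} \tag{7}$$
*and division by zero gives $+\infty$. The same holds under (N2) if $\nu=0$ and $\bar\sigma$ is bounded away from zero.*

*(ii) With learned amplitude, the solver contracts in $d_n$ at rate*
$$\varepsilon_n^*:=\varepsilon_n(b)=n^{-s^\dagger/d+(1/q^\dagger-1/2)_+}+(\sigma^2/n)^{s^\dagger/(2s^\dagger+d)}$$
*whenever*
$$\frac{(1/q^\dagger-1/2)_+}{1/q-1/2}\le\frac{s^\dagger}s<1. \tag{8}$$

*Proof.* See Appendix B. □

**Remark 1.** Even at a constant noise level, (7) is never worse than Theorem 4.2 of [18]. It is polynomially better unless $q^\dagger\le q$ and $a\ge b-1/p+1/q$ (Appendix A.2). With exact data it is always polynomially better.

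The tuning recommended in [18] is $s=s^\dagger+d/q$ with $q\le q^\dagger$. It gives $\lambda=b\wedge\{b'(p\wedge2)/q\}\ge b'$, and hence the rate $n^{-b'}$ on exact data. For example, take $d=2$, $q=1$, $q^\dagger=2$ and $s^\dagger=3$. Then (1) is $n^{-1/3}$, whereas we obtain $n^{-3/8}$ with constant noise and $n^{-3/2}$ with exact data.

**Remark 2.** If $s=d(1+1/q)$, condition (8) holds for every $q^\dagger$ and every $s^\dagger\in(d/q^\dagger,s/3]$. A single sufficiently small $q$ therefore covers any bounded range of smoothness.

Passing from the residual to the solution requires stability of the equation.

**Assumption 3.** Each cube contains a collocation point in $\Omega$. The gradient $\nabla_zP$ is bounded and uniformly continuous on $\Omega\times\mathbb R^D$. For all finite linear combinations $u,u'$ of the basis functions,
$$\|u-u'\|_{H^k}\lesssim\|\mathcal P(u)-\mathcal P(u')\|_{L^2(\Omega)}. \tag{9}$$

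As in [10], boundary conditions enter (9) through the choice of basis.

**Theorem 4.3 (Contraction of the Solution).** *Add Assumption 3 to the hypotheses of Theorem 4.2. There is $\chi_0>0$, depending only on the constants in Assumptions 1–3, such that the following holds for each fixed $\chi\le\chi_0$. If $J=J_n$, all conclusions of Theorem 4.2 hold in the distance*
$$\mathsf d(u,u^\dagger)=d_n(u,u^\dagger)+\|u-u^\dagger\|_{H^k}.$$
*If $J=\infty$ and the amplitude is fixed, the conclusion for $\hat Q$ holds in this distance.*

*Proof.* See Appendix B. □

**Theorem 4.4 (Lower Bounds).** *Let Assumptions 1 and 2(ii) hold, with arbitrary collocation points. There is $c>0$ such that:*

*(i) If $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$, then for large $n$ every estimator $\hat u$ satisfies*
$$\sup_{u^\dagger\in\mathfrak B}\mathbb P(\|\hat u-u^\dagger\|_{H^k}\ge c\varepsilon_n^*)\ge\tfrac12.$$

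*(ii) If $q=2$, the nugget is fixed and $\xi=0$, then every sequence of priors $\Pi^{(n)}$ satisfies*
$$\inf_{u^\dagger\in\mathfrak B}\Pi^{(n)}\big(\mathsf d(u,u^\dagger)\le c\,n^{-s^\dagger/(2s^\dagger+d)}\mid y\big)\to0.$$

*Proof.* See Appendix B. □

**Remark 3.** Part (i) transfers the lower bound of [9] to collocation data and shows that $\varepsilon_n^*$ is minimax. Part (ii) shows that the gain on exact data comes from the likelihood, since no choice of prior reproduces it at $q=2$. It makes no claim about Gaussian solvers whose nugget is learned or sent to zero.

## 5 Examples

### 5.1 Polynomial Nonlinearities

The Eikonal, Burgers and cubic elliptic operators considered in [18] are polynomials in $\tilde u$ with unbounded gradients. They satisfy Assumption 2(ii) with $\nu\le2$. Theorem 4.2 under (N1) therefore applies to them unchanged, with boundary collocation included, whenever the solution lies in $\mathfrak B$.

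### 5.2 Semilinear Elliptic Equations

Consider $-\Delta u+H(u,\nabla u)=f$ with zero Dirichlet data, $k=2$, and basis functions vanishing on $\partial\Omega$. Suppose that $\nabla H$ is bounded and uniformly continuous and that $\partial_uH\ge0$. We verify (9).

The difference $v=u-u'$ solves
$$-\Delta v+\mathbf b\cdot\nabla v+c\,v=\mathcal P(u)-\mathcal P(u'),$$
with uniformly bounded coefficients and $c\ge0$. If (9) failed, there would be such functions $v_i$ with $\|v_i\|_{H^2}=1$ and right-hand sides tending to zero in $L^2$. Along a subsequence, $v_i$ converges in $H_0^1$ and the coefficients converge weak-$*$ in $L^\infty$.

The limit solves a homogeneous equation with bounded coefficients and $c\ge0$. The only $H_0^1$ solution of such an equation is zero [11, Corollary 8.2]. Hence $\|\Delta v_i\|_{L^2}\to0$. This contradicts the estimate $\|v\|_{H^2}\lesssim\|\Delta v\|_{L^2}$ for $v\in H^2\cap H_0^1$ on the cube.

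Theorem 4.3 thus covers the regularised Eikonal and cubic equations once the nonlinearity is modified outside a bounded set. If that set contains the range of $(u^\dagger,\nabla u^\dagger)$, the modification changes neither the solution nor the data.

## 6 Conclusion

For $q<2$, the $q$-exponential likelihood gives a solver that attains the optimal recovery rate on exact data and the minimax rate on noisy data, with no tuning of the nugget.

Several questions remain. Our explicit rates use localised bases and $s^\dagger>d/q^\dagger$, and they do not cover the Matérn implementation of [18]. The $H^k$ result needs boundary conditions built into the basis and, for the exact posterior, truncation at the mesh resolution. We do not prove that (7) is sharp for every mistuned prior. Finally, the variational statements concern near-global minimisers of (4), and we do not analyse the cost of finding them.

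# Technical Appendices

**Notation.** We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when both inequalities hold. Constants do not depend on $n$, $\sigma$ or $u^\dagger\in\mathfrak B$. Except in Theorem 4.4(ii), they do not depend on $\delta$. We abbreviate $d_n=d_n(u,u^\dagger)$.

## A Calculations

### A.1 Kullback–Leibler Divergence

Let $\zeta'=m^{1/2-1/q}z$ with $z\sim\text{q-ED}_m(0,I)$. Then $\zeta'=(\chi_m^2/m)^{1/q}\sqrt m\,\omega$, so each moment of each coordinate is bounded uniformly in $m$. If $f_m$ is the density of $\zeta'$, Definition 1 gives
$$\mathbb E\log f_m(\zeta')\le-\frac{\kappa m}q\,\mathbb E\log(\chi_m^2/m)\le-\frac{\kappa m}q\,\mathbb E\log\chi_1^2\le Cm.$$
The second step uses concavity of the logarithm.

The density $\pi_\gamma$ of $\gamma\zeta$ satisfies $-\log\pi_\gamma(x)\le\log\gamma+C+C|x/\gamma|^q$. Hence, for $0<w_i\le\gamma_i$, the law $Q$ of $(\mu_i+w_i\zeta_i')_{i\le m}$ obeys
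$$\mathrm{KL}\Big(Q\,\Big\|\bigotimes_i\pi_{\gamma_i}\Big)\lesssim\sum_{i\le m}\Big(1+\log\frac{\gamma_i}{w_i}+\Big|\frac{\mu_i}{\gamma_i}\Big|^q\Big). \tag{10}$$

### A.2 Comparison of Exponents

Put $\iota=1/q-1/2$ and $m=a\wedge\{b-(1/p-1/q)_+\}$. The exponent in Theorem 4.2 of [18] is $\lambda_0/(2\lambda_0+1)$, where
$$\lambda_0=\frac{m-\iota}{1+q(a-m)}.$$
Assume $m>\iota$, as is needed for that bound to give a rate.

Since $a,b\ge m$, the first two entries of (7) exceed $\lambda_0$. The third entry increases with $b'$ and equals $\lambda_0$ at $b'=m-\iota$. We have $b'\ge m-\iota$, with equality exactly when $p\le q$ and $a\ge b-1/p+1/q$. Thus $\lambda\wedge b'\ge\lambda_0$, and $\lambda>\lambda_0$ outside that case. This proves the comparisons in Remark 1.

## B Proofs

The first lemma explains why no entropy condition is needed under (N1).

**Lemma B.1 (Spherical average).** *Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$. If $0<c_1\le\beta\le1-2c_1$ and $n\ge6/c_1$, then for every $v\in\mathbb R^n$,*
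$$\mathbb E|\omega-v|^{-\beta n}\le2\sqrt{\pi/c_1}\,(1+|v|^2/2)^{-c_1n/2}.$$

*Proof.* Let $t=|v|$ and let $x$ be the component of $\omega$ along $v$. Its density is at most $\sqrt n(1-x^2)^{(n-3)/2}$. We have
$$|\omega-v|^2=1-x^2+(t-x)^2\ge(1-x^2)\{1+(t-x)^2\}$$
and
$$1+(t-x)^2\ge\frac{1+x^2+(t-x)^2}{1+x^2}\ge(1-x^2)(1+t^2/2).$$
Since $\beta\ge c_1$, these give
$$|\omega-v|^{-\beta n}\le(1-x^2)^{-(\beta+c_1)n/2}(1+t^2/2)^{-c_1n/2}.$$
After multiplication by the density, the exponent of $1-x^2$ is at least $(c_1n-3)/2\ge c_1n/4$. The claim follows from $\sqrt n\int e^{-c_1nx^2/4}dx=2\sqrt{\pi/c_1}$. □

**Proof of Theorem 4.1.** Choose a nonrandom $Q^*\in\mathcal Q$ with $\mathbb E_{Q^*}d_n^2\le\varepsilon^2$ and $\mathrm{KL}(Q^*\|\Pi)\le2AL$. Write $\xi=\hat\sigma\sqrt n\,\omega$, where $\hat\sigma=\|\xi\|_n$ and $\omega$ is uniform on the sphere and independent of $\hat\sigma$.

Under (N1) we condition on $\hat\sigma$. Replacing $\sigma$ by $\hat\sigma$ can only increase $L$, which preserves (5) and strengthens (6). We may therefore assume $\hat\sigma=\sigma$ under (N1).

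*Step 1: (N1) with $\sigma\le\varepsilon$.* Here $L=n$ and $|\rho-d_n|\le\varepsilon$. By (3),
$$\Psi(t')-\Psi(t)\ge\kappa n\log(t'/t)\qquad\text{for }t'\ge t\ge\varepsilon. \tag{11}$$
This remains true with a floor $\eta\le\varepsilon$.

The set $B=\{d_n\le2\varepsilon\}$ has $Q^*(B)\ge3/4$. The data-processing inequality gives $Q^*(B)\log(1/\Pi(B))\le2An+\log2$, so $\Pi(B)\ge e^{-4An}$. On $B$ we have $\rho\le3\varepsilon$. For $K\ge4$, (11) yields
$$\Pi(d_n\ge K\varepsilon\mid y)\le e^{4An}\Big(\frac3{K-1}\Big)^{\kappa n},$$
which is at most $e^{-n}$ for a large constant $K$.

For the variational posterior,
$$\Psi\big((\mathbb E_{\hat Q}\rho^2)^{1/2}\big)\le F(Q^*)+1\le\Psi(2\varepsilon)+3An.$$
By (11), $\mathbb E_{\hat Q}\rho^2\lesssim\varepsilon^2$. Hence $\mathbb E_{\hat Q}d_n^2\lesssim\varepsilon^2$, and (6) follows.

*Step 2: reduction of the remaining cases.* Now $\varepsilon\le\sigma$ and $L=n\varepsilon^2/\sigma^2$. Put
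$$e(u)=\mathcal P(u)(X)-\mathcal P(u^\dagger)(X),\qquad\Delta(u)=\Psi(\rho(u))-\Psi(\hat\sigma),\qquad\beta=\kappa+\tfrac q2(\hat\sigma/\bar\sigma)^q.$$
The inequalities $\log z\le(z^q-1)/q\le(z^2-1)/2$ imply
$$n\beta\log z\le\Psi(z\hat\sigma)-\Psi(\hat\sigma)\le\tfrac12n\beta(z^2-1). \tag{12}$$

Let $V=F(Q^*)-\Psi(\hat\sigma)$, and let $\omega_1$ be the component of $\omega$ along the fixed vector $\mathbb E_{Q^*}e$. Expanding $\mathbb E_{Q^*}\|\xi-e\|_n^2$ and using (12), we get
$$V\le\tfrac12\beta(\sigma/\hat\sigma)^2L+\beta(\sigma/\hat\sigma)\sqrt{nL}\,|\omega_1|+2AL.$$
Under (N1), $\hat\sigma=\sigma$ and $\beta\le1$. Under (N2), $(\hat\sigma/\sigma)^q=\chi_n^2/n$. This variable lies in $[1/2,2]$ outside an event of probability at most $2e^{-cn}$, and each of its fixed positive or negative moments is bounded for large $n$. Together with the spherical cap bound $\mathbb P(\omega_1\ge x)\le e^{-nx^2/2}$, this gives
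$$\mathbb P(V>CL)\le Ce^{-cL},\qquad\mathbb EV_+\le CL. \tag{13}$$

For a small constant $c_0>0$, define
$$G=c_0L\log(1+d_n^2/\varepsilon^2),\qquad W=\int e^{G-\Delta}\,d\Pi.$$
Steps 3 and 4 prove that
$$\mathbb EW^{1/2}\le e^{CL}. \tag{14}$$

To see that (14) suffices, we use the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|\Pi)+\log\int e^fd\Pi$ twice, each time together with (4). Taking $Q=Q^*$ and $f=-\Delta$ gives $\int e^{-\Delta}d\Pi\ge e^{-V}$, so
$$\Pi(d_n\ge K\varepsilon\mid y)\le We^V(1+K^2)^{-c_0L}.$$
By (13), (14) and Markov's inequality, $We^V\le e^{C'L}$ outside an event of probability at most $Ce^{-cL}$. A large constant $K$ gives the first bound in (6).

Taking $Q=\hat Q$ and $f=G-\Delta$ gives
$$\mathbb E_{\hat Q}G\le F(\hat Q)-\Psi(\hat\sigma)+\log W\le V+1+\log W.$$
The right side has expectation at most $CL$, which gives the second bound.

*Step 3: proof of (14) under (N1).* Let $c_1=\kappa\wedge\{q(1-\theta^q)/4\}$, so that $c_1\le\beta\le1-2c_1$. By (12) and Lemma B.1,
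$$\mathbb Ee^{-\Delta(u)}\le\mathbb E\Big|\omega-\frac{e(u)}{\sigma\sqrt n}\Big|^{-\beta n}\le C\Big(1+\frac{d_n^2}{2\sigma^2}\Big)^{-c_1n/2}.$$
This bound holds for every $\sigma\in(0,\theta\bar\sigma]$, so it also shows that $Z<\infty$ almost surely.

Now use
$$1+\alpha x\ge(1+x)^\alpha\qquad(x\ge0,\ 0\le\alpha\le1) \tag{15}$$
with $\alpha=\varepsilon^2/(2\sigma^2)$. It gives $\mathbb Ee^{-\Delta}\le C(1+d_n^2/\varepsilon^2)^{-c_1L/4}$. For $c_0\le c_1/4$, Fubini's theorem yields $\mathbb EW\le C$.

*Step 4: proof of (14) under (N2).* Let $t_0=4^{1/q}$. For $t\ge t_0$, Chernoff's bound gives $\mathbb P(\hat\sigma\ge\bar\sigma t)\le e^{-nt^q/8}$. For $t<t_0$, the cap bound gives
$$\mathbb P(\hat\sigma\omega_1\ge\bar\sigma t)\le e^{-n/2}+e^{-nt^2/(2t_0^2)}.$$
Since $\log(1+t^2)\lesssim t^2\wedge t^q$, there is $c_2>0$ with
$$\mathbb P(\hat\sigma\omega_1\ge\bar\sigma t)\le2(1+t^2)^{-c_2n}\qquad(t\ge0). \tag{16}$$

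Let $\Pi_i=\Pi(\cdot\mid B_i)$, pick $u_i\in B_i$, and put $D_i=d_n(u_i,u^\dagger)$. Under (N2), $e^{-\Delta}$ is a likelihood ratio. Therefore $H_i=\mathbb E(\int e^{-\Delta}d\Pi_i)^{1/2}\le1$ is the Hellinger affinity between the law of $\xi$ and the law of $\xi+e(u)$ with $u\sim\Pi_i$.

Suppose $D_i\ge4\varepsilon$ and put $v=e(u_i)/D_i$. Then $\langle e(u),v\rangle_n\ge3D_i/4$ on $B_i$. The test with rejection region $\{\langle\cdot,v\rangle_n\ge D_i/2\}$ has both error probabilities at most $\mathbb P(\hat\sigma\omega_1\ge D_i/4)$. By Cauchy–Schwarz, $H_i$ is at most the sum of their square roots. Equations (15) and (16) then give
$$H_i\le3(1+D_i^2/\varepsilon^2)^{-c_2L/32}.$$

On every $B_i$ we have $e^{G/2}\le\{3(1+D_i^2/\varepsilon^2)\}^{c_0L/2}$. If $c_0\le c_2/16$, it follows that $H_i\sup_{B_i}e^{G/2}\le e^{CL}$ for all $i$, including those with $D_i<4\varepsilon$. Subadditivity of the square root gives $\mathbb EW^{1/2}\le e^{CL}\sum_i\Pi(B_i)^{1/2}$, which proves (14). □

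The next lemma relates coefficients to values at the collocation points. For a cube $K$ of the partition, let $\operatorname{osc}_K\tilde v=\sup_{x,x'\in K}|\tilde v(x)-\tilde v(x')|$. Split $u=u^{\rm lo}+u^{\rm hi}$ into the levels $j\le J_n$ and $j>J_n$, and put
$$\mathcal T(u)=\|u^{\rm hi}\|_{H^k}+\|\tilde u^{\rm hi}(X)\|_n.$$

**Lemma B.2 (Sampling).** *If $v=v^{\rm lo}$, then*
$$\Big(h^d\sum_K(\operatorname{osc}_K\tilde v)^2\Big)^{1/2}\le C\chi\|v\|_{H^k},\qquad\|\tilde v(X)\|_n\le C\|v\|_{H^k},$$
*with $C$ independent of $\chi$. Moreover, $\mathcal T(u^\dagger)\lesssim n^{-b'}$ for $u^\dagger\in\mathfrak B$.*

*Proof.* For $j\le J_n$, each cube meets $O(1)$ supports of level $j$, and each support meets $O((2^jh)^{-d})$ cubes. The oscillation of $\tilde\psi_{j\ell}$ on a cube is $O(2^jhN_j^{1/2})$. Level $j$ therefore contributes at most $C2^jh\|v_{j\cdot}\|_2$ to the first expression. Summing over $j$ proves the first inequality. The second follows from
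$$\sup_K|\tilde v|^2\le2h^{-d}\int_K|\tilde v|^2+2(\operatorname{osc}_K\tilde v)^2$$
and Assumption 2(i).

For $j>J_n$, each support contains $O(1)$ points, and each point lies in $O(1)$ supports of level $j$. The values on $X$ of the level-$j$ part of $\tilde u^\dagger$ thus have $\ell^p$ norm at most $CN_j^{1/2}\|u^\dagger_{j\cdot}\|_p\lesssim N_j^{1/p-b}$. Their empirical norm is at most
$$Cn^{-1/2+(1/2-1/p)_+}N_j^{1/p-b}.$$
These terms sum to $O(n^{-b'})$. The $H^k$ bound follows from $\|u^\dagger_{j\cdot}\|_2\lesssim N_j^{-b'}$. □

**Lemma B.3 (Concentration function).** *Let $p\ge q$, $0<\varepsilon\le1$ and $1\le M\le N_{J_n}$. Put $m_0=\varepsilon^{-1/b}$ and $m_1=\varepsilon^{-1/b'}$. Suppose that an allowed amplitude $\tau$ satisfies*
$$\tau M^{-a}\le\varepsilon,\qquad\tau^{-q}\sum_{N_j\le m_0}N_j^{1+q(a-b)}\lesssim M,\qquad\tau^{-q}m_1^{q(a+1/2-b')}\lesssim M. \tag{17}$$
*Then for each $u^\dagger\in\mathfrak B$ there is $Q^*\in\mathcal Q$ with $\mathrm{KL}(Q^*\|\Pi_\tau)\lesssim M$ and $\mathbb E_{Q^*}d_n^2\lesssim\varepsilon^2+n^{-2b'}$.*

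*Proof.* We first show that
$$T:=\sum_{j,\ell}\min\big\{M|u^\dagger_{j\ell}|^2/\varepsilon^2,\ |u^\dagger_{j\ell}/\gamma_j|^q\big\}\lesssim M. \tag{18}$$
For $N_j\le m_0$, Hölder's inequality gives $\sum_\ell|u^\dagger_{j\ell}/\gamma_j|^q\lesssim\tau^{-q}N_j^{1+q(a-b)}$, and (17) applies. For $N_j>m_1$, the squared coefficients sum to $O(m_1^{-2b'})=O(\varepsilon^2)$.

Intermediate levels occur only if $p<2$. Write $p=2\vartheta+q(1-\vartheta)$ with $\vartheta\in[0,1)$, and bound each minimum by the geometric mean with weights $\vartheta$ and $1-\vartheta$. Since $\sum N_j^{pb'}|u^\dagger_{j\ell}|^p\le R^p$, these levels contribute at most
$$R^p\max_{m_0\le N\le m_1}(M/\varepsilon^2)^\vartheta(\tau N^{-a-1/2})^{-q(1-\vartheta)}N^{-pb'}.$$
The expression is a power of $N$, so its maximum is at an endpoint. The two endpoint values are
$$M^\vartheta\big(\tau^{-q}m_0^{1+q(a-b)}\big)^{1-\vartheta},\qquad M^\vartheta\big(\tau^{-q}m_1^{q(a+1/2-b')}\big)^{1-\vartheta}.$$
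Both are $O(M)$ by (17). This proves (18).

Next we construct $Q^*$. Let $\mathcal C$ be the set of indices with $j\le J_n$ at which the second term attains the minimum in (18). Define
$$S=\{(j,\ell):N_j\le M\}\cup\{(j,\ell)\in\mathcal C:|u^\dagger_{j\ell}|\ge\gamma_j\},$$
$$\mu_{j\ell}=u^\dagger_{j\ell}\mathbf 1_{S\cap\mathcal C}(j,\ell),\qquad w_j=\tau(N_j\vee M)^{-a-1/2}.$$
Then $|S|\lesssim M+T$, $\sum|\mu_{j\ell}/\gamma_j|^q\le T$, and $\sum_jN_jw_j^2\lesssim\tau^2M^{-2a}\le\varepsilon^2$. Also
$$\sum_{j\le J_n}\sum_\ell|\mu_{j\ell}-u^\dagger_{j\ell}|^2\lesssim\varepsilon^2T/M+\sum_{N_j>M}N_j\gamma_j^2\lesssim\varepsilon^2. \tag{19}$$

Let $Q^*$ be the law of the series with coefficients $\mu_{j\ell}+w_j\zeta'_{j\ell}$, $j\le J$. On $S$, the vector $\zeta'$ is that of Appendix A.1. Off $S$, its entries are independent copies of $\zeta$. Since $w_j=\gamma_j$ and $\mu_{j\ell}=0$ off $S$, we have $Q^*\in\mathcal Q$. The divergence bound follows from (10) and $\sum_{N_j\le M}N_j\log(M/N_j)\lesssim M$.

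It remains to bound the residual. Under $Q^*$, write $\tilde u(x)-\tilde u^\dagger(x)=B(x)+U(x)$, where $B$ is the mean. The function $B$ is uniformly bounded, because its coefficients are dominated by those of $u^\dagger$. Lemma B.2 and (19) give $\|B(X)\|_n\lesssim\varepsilon+n^{-b'}$.

The law of $\zeta'$ is invariant under coordinatewise sign changes. For each $r\ge2$, the Khintchine and Minkowski inequalities therefore give
$$(\mathbb E|U(x)|^r)^{2/r}\lesssim\sum_{j,\ell}w_j^2|\tilde\psi_{j\ell}(x)|^2\lesssim\sum_jN_jw_j^2\lesssim\varepsilon^2.$$
By Assumption 2(ii),
$$\mathbb E|\mathcal P(u)(x)-\mathcal P(u^\dagger)(x)|^2\lesssim\mathbb E\big[(1+|U(x)|)^{2\nu}(|B(x)|^2+|U(x)|^2)\big]\lesssim|B(x)|^2+\varepsilon^2.$$
Averaging over $X$ completes the proof. □

**Lemma B.4 (Partition).** *For $M\ge1$, the prior $\Pi_1$ is carried by countably many disjoint sets $B_i$ of $C^k$-diameter $O(M^{-a})$ such that $\sum_i\Pi_1(B_i)^{1/2}\le e^{CM}$.*

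*Proof.* Put $r_j=N_j/M$. Let $t_j=r_j^{a+1/2}$ if $r_j\le1$, and $t_j=r_j^{a/2}$ otherwise. Partition the range of $\zeta_{j\ell}$ into the intervals $t_j[i-\frac12,i+\frac12)$, $i\in\mathbb Z$.

By the Borel–Cantelli lemma, almost surely only finitely many coordinates lie outside their central intervals. Hence countably many product boxes carry the prior. Their $C^k$-diameter is at most
$$C\sum_jN_j^{-a}t_j=CM^{-a}\sum_jr_j^{-a}t_j\lesssim M^{-a}.$$

For one coordinate and width $t$, the sum of the square roots of the interval probabilities is at most
$$\Sigma(t)=1+2\sum_{i\ge1}e^{-(ti/2)^q/4}.$$
We have $\log\Sigma(t)\lesssim1+\log(1/t)$ for $t\le1$, and $\log\Sigma(t)\lesssim e^{-ct^q}$ for $t\ge1$. By independence,
$$\log\sum_i\Pi_1(B_i)^{1/2}\lesssim M\sum_jr_j\log\Sigma(t_j)\lesssim M.\qquad\square$$

**Proof of Theorem 4.2.** In part (ii), set $\lambda=b$. In both parts take
$$M=N_{J_n}\wedge(n/\sigma^2)^{1/(2\lambda+1)},\qquad\varepsilon=M^{-\lambda}.$$
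Then $M\to\infty$, and
$$\varepsilon+n^{-b'}\lesssim\varepsilon_n(\lambda),\qquad M\lesssim n\big(1\wedge\varepsilon_n(\lambda)^2/\sigma^2\big). \tag{20}$$

(i) Suppose first that $p\ge q$, and take $\tau=1$. The three entries of (7) give the three conditions in (17), in order. If $1+q(a-b)\le0$, the sum in (17) is $O(1+\log M)$, which also suffices.

By Lemma B.3 and (20), the rate equation (5) holds at radius $C\varepsilon_n(\lambda)$ for a large constant $C$. Theorem 4.1 gives the claim, with Markov's inequality for $\hat Q$. Under (N2) with $\nu=0$, Lemma B.4 supplies the required partition, because $M^{-a}\le\varepsilon$. The condition $C\varepsilon_n(\lambda)\le\bar\sigma$ holds for large $n$.

If $p<q$, the inclusion $\ell^p\subset\ell^q$ places $\mathfrak B$ in the ball with parameters $(b-1/p+1/q,\,q)$, which has the same $b'$. For that ball, the second entry of (7) has the same denominator as the third and a larger numerator. Its exponent is thus the minimum of the first and third entries, which is at least the claimed $\lambda$.

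(ii) Condition (8) implies $p>q$ and $1+q(a-b)=q(s-s^\dagger)/d>0$. Let $\tau=2^i$ be the largest power of two not exceeding $M^{a-b}$. Since $m_0=M$, the first two conditions in (17) hold. The third reduces to
$$(a+\tfrac12)\,b\le(a+\tfrac1q)\,b',$$
which is the left inequality in (8). Finally,
$$\mathrm{KL}(Q^*\|\Pi)\le\mathrm{KL}(Q^*\|\Pi_\tau)+\log(3\cdot2^{|i|})\lesssim M.$$
We conclude as in part (i). □

**Proof of Theorem 4.3.** Put $u^\circ=(u^\dagger)^{\rm lo}$ and $v=u^{\rm lo}-u^\circ$. The functions $\tilde u^\circ$ are equicontinuous, uniformly in $n$ and $u^\dagger$, because
$$|\tilde u^\circ(x)-\tilde u^\circ(x')|\lesssim\sum_jN_j^{1/p-b}(1\wedge2^j|x-x'|).$$
For $x\in\Omega$, define
$$\Gamma(x,z)=P(x,\tilde u^\circ(x)+z)-P(x,\tilde u^\circ(x))=\int_0^1\nabla_zP(x,\tilde u^\circ(x)+tz)\cdot z\,dt.$$
By Assumption 3, $\Gamma$ is uniformly Lipschitz in $z$. Moreover, there is a sequence $o_n\to0$, independent of $z$ and $u^\dagger$, such that $|\Gamma(x,z)-\Gamma(x',z)|\le o_n|z|$ whenever $x$ and $x'$ lie in the same cube.

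Choose a collocation point $x_K\in K\cap\Omega$ in each cube. For $x\in K\cap\Omega$,
$$|\Gamma(x,\tilde v(x))|\le|\Gamma(x_K,\tilde v(x_K))|+C\operatorname{osc}_K\tilde v+o_n|\tilde v(x)|.$$
Let $d_n^\circ\le d_n$ denote the distance computed from the interior points only. Taking $L^2$ norms and using (9) and Lemma B.2, we obtain
$$\|v\|_{H^k}\le Cd_n^\circ(u^{\rm lo},u^\circ)+C(\chi+o_n)\|v\|_{H^k},$$
where $C$ does not depend on $\chi$. For $\chi\le\chi_0:=1\wedge(4C)^{-1}$ and large $n$, the last term is absorbed into the left side.

Since $P$ is Lipschitz in $z$ on $\Omega$, the triangle inequality now gives, for every $u$,
$$\|u-u^\dagger\|_{H^k}\lesssim d_n(u,u^\dagger)+\mathcal T(u)+\mathcal T(u^\dagger).$$
The last term is $O(n^{-b'})$ by Lemma B.2. If $J=J_n$, then $\mathcal T(u)=0$, and Theorem 4.2 finishes the proof.

If $J=\infty$ and $\tau=1$, every $Q\in\mathcal Q$ gives $u^{\rm hi}$ its prior law. Hence
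$$\mathbb E_Q\mathcal T(u)^2\lesssim\sum_{j>J_n}N_j^{-2a}\lesssim n^{-2a}\le\varepsilon_n(\lambda)^2.$$
Markov's inequality and Theorem 4.2 give the claim for $\hat Q$. □

**Proof of Theorem 4.4.** (i) We treat the two terms of $\varepsilon_n^*$ separately. Choose $j$ with $N_j\asymp n$ so large that at least half of the supports of level $j$ contain no collocation point.

If $p<2$, let $v=RN_j^{-b'}\psi_{j\ell}$ for one such index. If $p\ge2$, let $v=cN_j^{-b-1/2}\sum_\ell\psi_{j\ell}$, summed over all such indices. Then $\pm v\in\mathfrak B$, $\|v\|_{H^k}\asymp n^{-b'}$, and $\tilde v(X)=0$. The truths $v$ and $-v$ give the same law of the data. For one of them, the error is at least $\|v\|_{H^k}$ with probability at least $1/2$.

For $\sigma>0$, choose $j$ with $N_j\asymp(n/\sigma^2)^{1/(2b+1)}$ and consider
$$u_z=c_*N_j^{-b-1/2}\sum_\ell z_\ell\psi_{j\ell},\qquad z\in\{0,1\}^{I_j}.$$
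These functions lie in $\mathfrak B$ for small $c_*$, and $\|\tilde u_z\|_\infty\lesssim c_*N_j^{-b}$. The Varshamov–Gilbert bound [16, Lemma 2.9] gives a set $\mathcal Z$ of at least $2^{|I_j|/8}$ vectors with pairwise Hamming distance at least $|I_j|/8$. For distinct $z,z'\in\mathcal Z$,
$$\|u_z-u_{z'}\|_{H^k}\gtrsim c_*N_j^{-b},\qquad d_n(u_z,u_{z'})\lesssim c_*N_j^{-b}. \tag{21}$$
The pairwise Kullback–Leibler divergences are at most $Cc_*^2N_j$, which is at most $\frac14\log|\mathcal Z|$ for small $c_*$. By Fano's inequality, every rule for identifying $z$ has maximal error probability at least $3/4-\log2/\log|\mathcal Z|$. This exceeds $1/2$ for large $n$, which proves (i).

(ii) Use the same family with $N_j\asymp(n/\delta)^{1/(2b+1)}$. By (21), the $\mathsf d$-balls $B_z$ around $u_z$ of radius $c'c_*N_j^{-b}$ are disjoint for a small constant $c'$. Choose $z\in\mathcal Z$ minimising $\Pi^{(n)}(B_z)$, and let $u^\dagger=u_z$.

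If $B_z$ has prior mass zero, it has posterior mass zero. Otherwise, the Gaussian likelihood $e^{-n\rho^2/(2\delta)}$ is at most one everywhere. By (21), it is at least $e^{-Cc_*^2N_j}$ on each of the balls. Consequently,
$$\Pi^{(n)}(B_z\mid y)\le\frac{e^{Cc_*^2N_j}\,\Pi^{(n)}(B_z)}{\sum_{z'\in\mathcal Z}\Pi^{(n)}(B_{z'})}\le\frac{e^{Cc_*^2N_j}}{|\mathcal Z|}\to0$$
for small $c_*$. The radius of $B_z$ is of order $n^{-s^\dagger/(2s^\dagger+d)}$, which proves (ii). □
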